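# Crowdsourced Clustering below the Hidden Clique Barrier: A Rényi Law for Every Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of recovering clusters of fewer than $\sqrt n$ items from noisy pairwise answers, allowing an arbitrary noise law. For clusters of size about $n^\alpha$, the cost is governed by one number $\Lambda$, a capped Rényi divergence of order $1/(1-\alpha)$. We give an algorithm that recovers all clusters of size $n^{\alpha+\varepsilon}$, in any partition, in time $n^{O(\log n/\Lambda)}$. We also prove a low-degree lower bound with the same exponent, up to constants, for clusters of size $n^{\alpha-\varepsilon}$. The bounds match unless $\Lambda$ is polynomially small. For a fixed noise law with a regular tail, they place the barrier at $n^{\min\{1/2,\,1-1/m_*\}}$, where $m_*$ is the order at which the Rényi divergence becomes infinite. They also show how many repetitions of a query are needed to move the barrier, and identify crowds for which no number of repetitions removes it.

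## 1. Introduction

In crowdsourced clustering, workers are asked whether two items belong together, and a partition is inferred from their answers. When each pair is asked once, known efficient algorithms need clusters of about $\sqrt n$ items. This limit is usually attributed to the hidden clique problem.

Chen, Vinayak & Hassibi (2023) set out to get past this barrier. Their algorithm repeats a query until the majority answer is clear, and it recovers clusters of any size. The guarantee requires that the majority be right on every pair and that repetitions be unlimited. Their deployment capped repetitions at 80, left some items undecided, and misjudged some pairs. Once the evidence on each pair is limited or misleading, the barrier can return.

We ask where the barrier lies for a given crowd and a given repetition cap. A confusion matrix with random entries, sampled $r$ times per pair, produces an observation law that is not Bernoulli and that changes with $r$. We therefore treat arbitrary observation laws.

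**Our Contributions:** We identify the quantity that controls the problem and prove upper and lower bounds in terms of it (Theorem 4.1). No boundedness, moment or absolute continuity assumption is needed. The main technical result is a nonasymptotic low-degree lower bound for block models with many clusters (Theorem 4.2). Its proof reduces the problem on $n$ items to the Bayes posterior on a few items, and then expands that posterior exactly. As consequences, we locate the barrier for fixed noise laws and find the trade-off between repetitions and computation (Corollaries 4.3 and 4.4).

The lower bound is unconditional, but it concerns a restricted class of estimators. Such bounds are standard evidence of hardness. They do not rule out every algorithm, and the general quasi-polynomial form of that heuristic has counterexamples (Buhai et al., 2025).

**Related Literature:** The closest work concerns Bernoulli observations. Bhaskara et al. (2010) found the log-density threshold for one dense subgraph, and Dhawan et al. (2025) proved a matching low-degree bound for detection. For more than $\sqrt n$ clusters, Chin et al. (2025) proposed the corresponding threshold and attained it in a sparse regime. Carpentier et al. (2025a;b) proved a low-degree lower bound and matched it by counting motifs. The Bernoulli threshold is due to these works, and our theorem recovers its exponent as a special case.

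For general laws, Hajek et al. (2017) study statistical limits. Brennan et al. (2019) derive hardness of submatrix detection from hidden clique, under tail conditions on the likelihood ratio. Kunisky (2024) develops low-degree bounds for detection through general channels. Our results describe how the barrier moves when the likelihood ratio has heavy tails. Query budgets for clusters above $\sqrt n$ are studied by Huleihel et al. (2021) and Mardia et al. (2024).

We use the estimation framework of Schramm & Wein (2022). The algorithm borrows caterpillars from Bhaskara et al. (2010), seed enumeration from Alon et al. (1998), and Wald's sequential test. The lower bound uses the Hoeffding–Efron–Stein decomposition and a recursion in the style of the Kirkwood–Salsburg equations.

## 2. Problem Setup

There are $n$ items with hidden labels $z_1,\dots,z_n$. A cluster is a maximal set of items with the same label.

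**Model:** Given the labels, the observations $Y_{ij}$ on pairs are independent. Their law is $\mu_1$ if $z_i=z_j$ and $\mu_0$ otherwise. Both laws are arbitrary and may depend on $n$. Let $L=d\mu_1/d\mu_0\in[0,\infty]$ be the ratio of their densities with respect to $\mu_1+\mu_0$. Write $\mathbb E_1$ for expectation under $\mu_1$, and $Y_T$ for the observations inside a set $T$ of items.

In the crowdsourcing application, each pair has a probability $P_{ij}$ of receiving the answer "yes". It is drawn independently from $F_1$ within clusters and from $F_0$ across clusters. The observation $Y_{ij}$ consists of $r$ answers, independent given $P_{ij}$. For $r=\infty$ we set $Y_{ij}=P_{ij}$. An active algorithm with at most $r$ repetitions per pair can be simulated from $Y$.

**Assumptions:** The algorithm knows $\mu_1,\mu_0$ and evaluates $L$ at unit cost. It works for every partition. The lower bound uses the *random partition*, whose labels are independent and uniform on $[K]$.

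**The divergence:** For $0<\alpha\le 1/2$, put $\gamma=\alpha/(1-\alpha)\le1$ and

$$\Lambda_\alpha=\log \mathbb E_1\big[\min\{L,n^{1-\alpha}\}^{\gamma}\big].\tag{1}$$

Without the cap, $\Lambda_\alpha/\gamma$ is the Rényi divergence of order $1/(1-\alpha)$.

Let $\Delta$ be the total variation distance between the laws. If $n^\alpha\ge3$, then

$$\log(1+\gamma\Delta^2/2)\le\Lambda_\alpha\le\alpha\log n.\tag{2}$$

For the lower bound, apply $\min\{y^{-\gamma},n^\alpha\}\ge1+\gamma(1-y)+\frac\gamma2(1-y)_+^2$ to $y=1/L$, using $\mathbb E_1y\le1$ and $\mathbb E_1(1-y)_+=\Delta$.

Since $\mu_1(A\cap\{L<\ell\})\le\ell\mu_0(A)$, every event $A$ with $\mu_1(A)>0$ also gives

$$e^{\Lambda_\alpha}\ge\frac{\mu_1(A)}2\min\Big\{\frac{\mu_1(A)}{2\mu_0(A)},\,n^{1-\alpha}\Big\}^\gamma.\tag{3}$$

**Low-order estimators:** Let $x=\mathbf 1\{z_1=z_2\}$. A function $f(Y)$ has *order at most $v$* if it is a sum of square-integrable functions of $Y_T$, over sets $T\supseteq\{1,2\}$ with $|T|\le v$. This class contains all square-integrable monomials of degree at most $v/2-1$ and their sums. It also contains arbitrary statistics summed over $v$-item subsets, whose direct evaluation takes $n^{O(v)}$ terms. For the random partition, define

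$$\mathrm{Corr}_v=\sup_f\frac{\mathbb E[fx]}{\sqrt{\mathbb E f^2\;\mathbb E x^2}}.$$

The least mean squared error at order $v$ is $(1-\mathrm{Corr}_v^2)/K$. If $\mathrm{Corr}_v\to0$, these estimators are asymptotically no better than always answering "different".

## 3. Clustering Algorithm

Fix $0<\varepsilon<\alpha\le1/2$. Put $\Lambda=\Lambda_\alpha$, $s_0=n^{\alpha+\varepsilon}$ and $\tau=\varepsilon/10$.

A *level* is a number $\ell=2^in^\tau\le n^{1-\alpha}$, with $i\ge0$ an integer. It is *heavy* if

$$p:=\mu_1(L\ge\ell)\ge\ell^{-\gamma-\varepsilon/2}.$$

When a heavy level exists, the algorithm combines a few very informative pairs. Otherwise it accumulates evidence from many mildly informative ones.

**Caterpillars.** Given a heavy level $\ell$, let $B=\lceil8/\varepsilon\rceil$. Let $d$ be the least multiple of $1/B$ with $\ell^d>n^{1-\alpha}$. Then $1<d\le2/\tau$. The caterpillar is a path on $B$ vertices, called its spine, whose $i$th vertex has

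$$\lfloor i(d-1)\rfloor-\lfloor(i-1)(d-1)\rfloor+\mathbf 1\{i=1\}$$

attached leaves. It has $g=(d-1)B+1\ge2$ leaves and $dB$ edges. Put

$$R=\lceil2(g+3)/\tau\rceil,\qquad \kappa=\tau/(4B),\qquad p_\sigma=(n^\kappa/\sigma)^{1/d}.$$

**Seeds.** Put $j=\lceil4\log n/\Lambda\rceil$. An item *passes* an ordered tuple of $j$ seeds if, for some $k\le j$, its likelihood ratios with the first $k$ seeds are all below $n^\tau$ and have product at least $n^{1-\alpha}$.

Define scores by $\psi_{ii}=1$ and

$$\psi_{ii'}=\frac{\mathbf 1\{L(Y_{ii'})>1\}-\mu_0(L>1)}{\Delta}.$$

Their mean is 1 within clusters and 0 across clusters. Let $\psi(A,A')$ be the average score over $A\times A'$, and let $\Phi(W)=\{i:\psi(\{i\},W)\ge1/2\}$.

**Algorithm 1** Recovering the clusters of size at least $s_0$

1. If a heavy level $\ell$ exists, take $\sigma=2^is_0$, with $i$ decreasing from the least value for which $\sigma>n$ down to 1. For each $\sigma$:
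   - Form a graph on the remaining items. Keep each pair with $L\ge\ell$ independently with probability $p_\sigma/p$.
   - Link the items of an ordered $g$-tuple if they are the leaves of $R$ caterpillars with disjoint spines.
   - Output and remove every linked component of size at least $\sigma/2$.
2. Otherwise, for each ordered $j$-tuple of seeds:
   - Let $W$ be the set of other items that pass.
   - If $|W|\ge n^{8\tau}$ and $\psi(W,W)\ge0.95$, compute $\Phi(\Phi(W))$.
   - Output that set if it is new and has size at least $s_0$.

## 4. Performance Guarantees

**Theorem 4.1 (Main Theorem).** *Fix $0<\varepsilon<\alpha\le1/2$. There are $C,n_0$ such that the following hold for all $n\ge n_0$ and all laws $\mu_1,\mu_0$, with $\Lambda=\Lambda_\alpha$.*

*(a) Suppose $\Lambda\ge n^{-\varepsilon^2/40}$. For every partition, with probability at least $1-1/n$, Algorithm 1 outputs exactly the clusters of size at least $n^{\alpha+\varepsilon}$. Its running time is at most $n^{C\log n/\Lambda}$.*

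*(b) For the random partition with mean cluster size $n/K\le n^{\alpha-\varepsilon}$, we have $\mathrm{Corr}_v^2\le n^{-(\alpha-\varepsilon)}$ whenever*

$$2\le v\le\min\Big\{\frac{\varepsilon\log n}{2\Lambda},\ n^{\varepsilon/20}\Big\}.$$

Up to the slack $\varepsilon$, polynomial time therefore suffices when $\Lambda_\alpha=\Omega(\log n)$, and every bounded order fails when $\Lambda_\alpha=o(\log n)$. Part (b) follows from a more general bound.

**Theorem 4.2.** *Let $0<\gamma\le1$, and let $H$ be a measurable set of observations containing $\{L=\infty\}$. Suppose*

$$\theta\ge\max\{\mu_1(H),K^{-\gamma}\},\qquad \lambda\ge0,\qquad \mathbb E_1[L^\gamma;H^c]\le e^\lambda .$$

*For $2\le v\le\min\{n,K/4\}$, put $\Theta=2v^7\theta e^{\lambda v/2}$. If $n\Theta/K\le1/4$, then $\mathrm{Corr}_v^2\le4\Theta$.*

To state the consequences, fix $0<\beta<1/2$ and take the random partition with $K=\lceil n^{1-\beta}\rceil$. With high probability, all clusters have size $(1+o(1))n^\beta$. Say that the problem has *cost exponent $J$* if both of the following hold:

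- The partition can be recovered with probability $1-o(1)$ in time $n^{O(J)}$.
- For some constant $c>0$, we have $\mathrm{Corr}_v=o(1)$ whenever $2\le v\le cJ$.

**Corollary 4.3 (Fixed laws).** *Let $\mu_1\ne\mu_0$ be independent of $n$, and set*

$$m_*=\sup\{m\ge1:\mathbb E_1L^{m-1}<\infty\},\qquad \alpha_*=\min\{1/2,\,1-1/m_*\}.$$

*If $\beta<\alpha_*$, the cost exponent is $\log n$. If $\beta>\alpha_*$, recovery takes polynomial time for infinitely many $n$. It does so for all large $n$ if $\log\mu_1(L\ge\ell)/\log\ell$ converges as $\ell\to\infty$.*

*Proof.* For $\alpha<\alpha_*$, the quantity $\Lambda_\alpha$ is bounded above, and by (2) it is bounded away from zero. Apply Theorem 4.1 with $\alpha$ on either side of $\beta$.

For $\alpha_*<\alpha<\beta$, choose $\gamma_0\in(m_*-1,\gamma)$. There are arbitrarily large $\ell$ with $\mu_1(L\ge\ell)\ge\ell^{-\gamma_0}$, since otherwise a moment beyond $m_*-1$ would be finite. If the stated limit exists, this holds for all large $\ell$. At $n=\lceil\ell^{1/(1-\alpha)}\rceil$ we obtain $e^{\Lambda_\alpha}\ge\ell^{\gamma-\gamma_0}$, so $\Lambda_\alpha=\Omega(\log n)$. ∎

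For example, if $\mu_0=N(0,1)$ and $\mu_1=N(0,V)$ with variance $V>1$, then $\alpha_*=\min\{1/2,1/V\}$.

**Corollary 4.4 (Repetitions).** *Fix $F_1,F_0$, and let $1\le r\le\infty$ depend arbitrarily on $n$.*

*(a) Suppose that $F_1,F_0$ have different means, that $F_0$ gives positive mass to $(0,1)$, and that $\max\operatorname{supp}F_1>\max\operatorname{supp}F_0$. The cost exponent is $1+(\log n)/r$.*

*(b) Suppose $F_i=\mathrm{Beta}(a_i,b_i)$, with $a_1\ge a_0$ and $b_1<b_0$. The cost exponent is*

$$1+\frac{\log n}{\log(r+1)}\quad\text{if }\beta>b_1/b_0,\qquad\qquad \log n\quad\text{if }\beta<b_1/b_0 .$$

*Proof.* In both cases the means differ, so (2) gives $\Lambda_\alpha=\Omega(1)$. By Theorem 4.1, it suffices to find the order of $\Lambda_\alpha$ for $\alpha$ near $\beta$.

(a) Every answer sequence has $\mu_0$-probability at least $c^r$, so $\Lambda_\alpha=O(r)$. Choose a threshold strictly between the two support maxima. For large $r$, the event that the fraction of "yes" answers exceeds it has probability $\Omega(1)$ under $\mu_1$ and $e^{-\Omega(r)}$ under $\mu_0$. By (2) and (3), $\Lambda_\alpha\asymp\min\{r,\log n\}$.

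(b) If $\alpha<b_1/b_0$, then $\gamma(b_0-b_1)<b_1$. Data processing gives
$$\mathbb E_1L^\gamma\le\int(dF_1/dF_0)^\gamma\,dF_1<\infty$$
uniformly in $r$.

Suppose instead that $\alpha>b_1/b_0$. For a sequence with $k$ "no" answers, Stirling's formula gives

$$L\asymp\Big(\frac{r-k+1}{r}\Big)^{a_1-a_0}\Big(\frac r{k+1}\Big)^{b_0-b_1}.$$

Thus $\Lambda_\alpha=O(\log(r+1))$. Let $r'=\min\{r,\lfloor n^{(1-\alpha)/(b_0-b_1)}\rfloor\}$. The event that the first $r'$ answers are all "yes" has $\mu_i$-probability of order $(r')^{-b_i}$. By (3), $e^{\Lambda_\alpha}\ge c(r')^{\gamma(b_0-b_1)-b_1}$, where the exponent is positive. Hence $\Lambda_\alpha\asymp\min\{\log(r+1),\log n\}$. ∎

### 4.1. Discussion

#### 4.1.1. The confusion matrix

Corollary 4.4(a) covers the noisy two-coin model of Chen et al. (2023) and the uniform confusion laws in their simulations. For these crowds, order $\log n$ repetitions give polynomial time, and fewer leave every bounded order ineffective.

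In case (b), some pairs from different clusters look almost identical to the crowd. A bounded cost exponent then requires polynomially many repetitions. Below size $n^{\min\{1/2,\,b_1/b_0\}}$, the lower bound holds even when the entire confusion matrix is revealed.

#### 4.1.2. Bernoulli observations

Take $\mu_1=\mathrm{Bern}(n^{-a})$ and $\mu_0=\mathrm{Bern}(n^{-b})$, with $0<a<b$. By (1), $\Lambda_\alpha=\Omega(\log n)$ exactly when $a<\alpha\min\{b,1\}$. This is the exponent of Chin et al. (2025) and Carpentier et al. (2025a;b).

Theorem 4.2 also covers constant densities. For cliques of mean size $s=n^\beta$ in a background of density $1/2$, it rules out orders up to $(2-o(1))\log_2(n/s^2)$.

#### 4.1.3. Active vs. uniform repetition

In Corollary 4.4(b), suppose $b_0>1$ and $\beta>b_1/b_0$. Query each pair until its first "no", stopping after $\lceil n^\rho\rceil$ answers for a small constant $\rho>0$. Record whether all answers were "yes". By (3), this binary observation has $\Lambda_\alpha=\Omega(\log n)$ for $b_1/b_0<\alpha<\beta$, so recovery takes polynomial time.

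A pair from different clusters costs at most $\mathbb E_{F_0}[1/(1-P_{ij})]<\infty$ answers on average. The total expected cost is therefore $O(n^2)$ answers. Spreading the same budget evenly over the pairs gives cost exponent $\log n$.

## 5. Proof of the Recovery Guarantee

We prove Theorem 4.1(a). Constants depend only on $\alpha$ and $\varepsilon$, and $n$ is large. The two branches take time $n^{O(1)}$ and $n^{j+O(1)}$. Since $\Lambda\le\log n$, both meet the stated bound.

### 5.1. A heavy level exists

By the choice of $d$, we have $\ell^d\le n^{1-\alpha+\varepsilon/8}$. Heaviness then gives $p^d\ge n^{-\alpha-5\varepsilon/8}$, so $p_\sigma\le p$ for $\sigma\ge s_0$. At stage $\sigma$, edges are independent. Their probability is $p_\sigma$ within clusters and at most $p_\sigma/\ell$ across clusters.

The leaf counts telescope, so $t$ consecutive spine vertices have at most $t(d-1)+1$ leaves. Consequently,

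$$\text{any } t \text{ spine vertices, with their leaves, span at most } dt \text{ edges.}\tag{4}$$

Assume inductively that the remaining items are exactly those in clusters of size below $\sigma$. This set is deterministic, so we can analyze the stage without conditioning on earlier stages.

**There are no false links.** Fix $g$ leaves that do not all lie in one cluster. For a placement of the spine, let $F$ be the set of caterpillar edges lying within clusters. The spine edges of $F$ divide the spine into intervals. Let $k$ be the number of intervals having no leaf edge in $F$.

Such an interval of length $t$ contributes $t-1\le d(t-1)$ edges to $F$. Any other interval contributes at most $dt$, by (4). Hence at least $dk$ edges cross clusters. At least one edge crosses in any case, because the caterpillar is connected.

There are at most $n^k\sigma^{B-k}$ placements with a given $F$. Also $(n/\sigma)\ell^{-d}\le n^{-\varepsilon}$ and $\ell\ge n^\tau$. The expected number of caterpillars on these leaves is therefore at most

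$$2^{dB}(\sigma p_\sigma^d)^B\max_{k\ge0}\Big[(n/\sigma)^k\ell^{-\max\{1,dk\}}\Big]\le2^{dB}n^{\tau/4-\tau}\le n^{-\tau/2}.$$

Copies with disjoint spines have disjoint edges. Thus $R$ such copies exist with probability at most $n^{-\tau R/2}\le n^{-g-3}$. A union bound over tuples excludes all false links with probability at least $1-n^{-3}$.

**Every cluster of size at least $\sigma/2$ is linked.** Fix $g$ leaves in such a cluster. Choose $RB$ disjoint groups of its other items, each of size $N=\Omega(\sigma)$. For one collection of $B$ groups, let $X$ count the caterpillars whose $i$th spine vertex lies in the $i$th group.

Janson's inequality states that $\Pr(X=0)\le\exp(-(\mathbb EX)^2/\Sigma)$. Here $\Sigma$ sums the probability that both copies are present over ordered pairs of copies sharing an edge, including identical pairs (Janson et al., 2000, Theorem 2.18).

By (4), two copies agreeing on exactly the spine positions $I$ share at most $d|I|$ edges. Hence

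$$\frac{\Sigma}{(\mathbb EX)^2}\le\sum_{\emptyset\ne I\subseteq[B]}(Np_\sigma^d)^{-|I|}=O(n^{-\kappa}).$$

All $R$ collections thus contain a copy, for every tuple, except with probability $e^{-\Omega(n^\kappa)}$. The stage outputs exactly the clusters with size in $[\sigma/2,\sigma)$. A union bound over the $O(\log n)$ stages completes this case.

### 5.2. No heavy level exists

Summing over levels gives

$$\mathbb E_1\big[\min\{L,n^{1-\alpha}\}^\gamma;\,L\ge n^\tau\big]\le\sum_\ell(2\ell)^\gamma\ell^{-\gamma-\varepsilon/2}=O(n^{-\varepsilon^2/20})=o(\Lambda).$$

Since $e^\Lambda-e^{\Lambda/2}\ge\Lambda/2$, it follows that

$$M:=\mathbb E_1[L^\gamma;L<n^\tau]\ge e^{\Lambda/2}.$$

Moreover, $\Lambda/2\le M-1\le\mathbb E_1[L-1;\,1<L<n^\tau]\le n^\tau\Delta$. Thus $\Delta\ge n^{-2\tau}$.

**Correct seeds produce a nearly pure set.** Define the probability law $d\tilde\mu=M^{-1}L^\gamma\mathbf 1\{L<n^\tau\}\,d\mu_1$. Nonnegativity of its relative entropy with respect to $\mu_1$ gives $\gamma\tilde{\mathbb E}\log L\ge\log M$. Hence $\tilde{\mathbb E}\log L\ge\Lambda/2$.

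Let $S_k$ be the sum of $k$ independent copies of $\log L$, and let $T$ be the first time that $S_k\ge(1-\alpha)\log n$. Under $\tilde\mu$, the overshoot is at most $\tau\log n$. Wald's identity gives $\tilde{\mathbb E}T\le2\log n/\Lambda$, so $T\le j$ with probability at least $1/2$.

By a change of measure, an item in the seeds' cluster passes with probability

$$\pi=\tilde{\mathbb E}\big[M^Te^{-\gamma S_T};\,T\le j\big]\ge\tfrac12n^{-\alpha-\tau}.$$

An item outside that cluster passes with probability at most $\pi n^{-(1-\alpha)}$, because the likelihood ratio at time $T$ is at least $n^{1-\alpha}$.

Fix $j$ seeds in a cluster $\mathcal C$ of size at least $s_0$, noting that $j=o(s_0)$. Other items pass independently. We have $\pi|\mathcal C|\ge n^{9\tau}/2$, while the expected number of outsiders that pass is at most $\pi|\mathcal C|n^{-\varepsilon}$. By Chernoff bounds, except with probability $e^{-n^{\Omega(1)}}$, the set $W$ has at least $n^{8\tau}$ items and at least 99% of them lie in $\mathcal C$.

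**Every accepted set yields an exact cluster.** Put $w=n^{5\tau}$. Hoeffding's inequality gives

$$\Pr\big(|\psi(A,A')-\mathbb E\psi(A,A')|>0.01\big)\le2e^{-c\Delta^2|A||A'|}.$$

Since $\Delta^2w\ge n^\tau$, a union bound shows that, with probability at least $1-n^{-2}$, the deviation is at most $0.01$ in both of these cases:

1. Both $A$ and $A'$ have at least $w$ items.
2. The set $A$ is a singleton, and $A'$ is a cluster with at least $w$ items.

Work on this event. The nearly pure sets above have $\psi(W,W)\ge0.97$, so they are accepted.

Conversely, let $W$ be any accepted set. The sum of its squared cluster proportions is at least $0.94$, so some cluster $\mathcal C$ contains at least 94% of $W$. By case 1, $\Phi(W)$ misses fewer than $w$ items of $\mathcal C$ and includes fewer than $w$ outsiders.

Scores have magnitude at most $n^{2\tau}$, and $wn^{2\tau}=o(|\mathcal C|)$. Hence $\psi(\{i\},\Phi(W))=\psi(\{i\},\mathcal C)+o(1)$ uniformly in $i$. Case 2 now gives $\Phi(\Phi(W))=\mathcal C$. ∎

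## 6. Proof of the Lower Bound

We first prove Theorem 4.2. Norms are $L^2$ norms under the random partition. Let

$$\varphi=\mathbb E[x\mid Y_{[v]}]$$

be the posterior computed from only $v$ items.

### 6.1. Reduction to $v$ items

**Lemma 6.1.** *Suppose $\varphi=\sum_{t=0}^{v-2}\varphi_t$, where $\varphi_t$ has order at most $t+2$ and depends only on $Y_{[v]}$. Then every $f$ of order at most $v$ on $n$ items satisfies*

$$\mathbb E[fx]\le\|f\|\sum_tn^{t/2}\|\varphi_t\|.$$

*Proof.* Average $f$ over permutations of $\{3,\dots,n\}$. This preserves $\mathbb E[fx]$ and does not increase $\|f\|$. We may thus write $f$ as the average of $h(Y_T)$ over $v$-sets $T\supseteq\{1,2\}$, where $h$ is symmetric in the other items. Writing $h=h(Y_{[v]})$, we have $\mathbb E[fx]=\mathbb E[h\varphi]$.

Generate $Y$ from the labels and independent variables $\omega_{ij}\sim\mu_1\otimes\mu_0$, letting the labels select a coordinate of $\omega_{ij}$. Take the orthogonal Hoeffding–Efron–Stein decomposition in the independent variables $(z_i)$ and $(\omega_{ij})$. Group its terms by the set $S$ of items other than 1 and 2 that occur in their indices.

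The $S$-component of $h(Y_T)$ vanishes unless $S\subseteq T$. By symmetry, it is the same function for every $T\supseteq S$, and its norm depends only on $|S|$. When $|S|=t$, the fraction of sets $T$ containing $S$ is $\binom{v-2}t/\binom{n-2}t$. Writing $f^{(t)}$ and $h^{(t)}$ for the sums of components with $|S|=t$, we obtain

$$\|f^{(t)}\|^2=\frac{\binom{v-2}t}{\binom{n-2}t}\,\|h^{(t)}\|^2\ge n^{-t}\|h^{(t)}\|^2 .$$

Therefore $\|\sum_{k\le t}h^{(k)}\|\le n^{t/2}\|f\|$. The function $\varphi_t$ has no components with $|S|>t$, so Cauchy–Schwarz proves the claim. ∎

### 6.2. An exact expansion of the posterior

From now on, only the items in $[v]$ are present.

For a nonempty set $T$ and $|T|\le k\le v$, let $\mathcal R_T(k)$ consist of the labels used on $T$, padded with the smallest other labels to size $k$. Let $k_*$ be the least $k\ge|T|$ such that at most $k$ items have labels in $\mathcal R_T(k)$. This count is nondecreasing in $k$ and starts at $|T|$ or more. Hence exactly $k_*$ items have labels in $\mathcal R_T(k_*)$. Call this set of items $\mathrm{cl}(T)$.

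The padding ensures that the number of labels available outside a closure depends only on the closure's size.

For $T\subseteq T'$, let $E_{T,T'}$ be the event that the closure of $T$, computed using only the items of $T'$, equals $T'$. This event depends only on $z_{T'}$, and

$$\{\mathrm{cl}(T)=T'\}=E_{T,T'}\cap\{z_i\notin\mathcal R_T(|T'|)\text{ for all }i\notin T'\}.\tag{5}$$

The event $E_{T,T}$ always holds. Define

$$a_{T,T'}=\Pr(E_{T,T'}\mid Y_{T'}),\qquad b_T=\Pr(x=1,\ E_{\{1,2\},T}\mid Y_T).$$

**Lemma 6.2.** *Summing over all chains of subsets of $[v]$,*

$$\varphi=\sum_{l\ge1}\ \sum_{\{1,2\}\subseteq T_1\subsetneq\dots\subsetneq T_l}(-1)^{l-1}\,b_{T_1}a_{T_1,T_2}\cdots a_{T_{l-1},T_l}.\tag{6}$$

*Proof.* Condition on $z_{T'}$ and $Y_{T'}$, with $E_{T,T'}$ holding. The second event in (5) has probability $c_{T'}=(1-|T'|/K)^{v-|T'|}$.

On that event, pairs crossing from $T'$ to its complement have law $\mu_0$. The complement follows the random partition with $K-|T'|$ labels. Thus the observations outside $Y_{T'}$ have a law $\nu_{T'}$ that depends on none of $T$, $z_{T'}$ and $Y_{T'}$.

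Let $E\subseteq E_{T,T'}$ be an event determined by $z_{T'}$. The subprobability law of $Y$ on $E\cap\{\mathrm{cl}(T)=T'\}$ is

$$c_{T'}\Pr(E,\,Y_{T'}\in\cdot\,)\otimes\nu_{T'}.$$

Compare this with the case in which $T=T'$ and $E$ is the sure event. Setting $G_{T'}=\Pr(\mathrm{cl}(T')=T'\mid Y)$, we get

$$\Pr(E,\ \mathrm{cl}(T)=T'\mid Y)=\Pr(E\mid Y_{T'})\,G_{T'}.$$

Summing over the possible closures gives

$$\varphi=\sum_{T\supseteq\{1,2\}}b_TG_T,\qquad G_T=1-\sum_{T'\supsetneq T}a_{T,T'}G_{T'}.$$

Repeated substitution terminates because the sets strictly increase. It yields (6). ∎

### 6.3. The cost of extending a chain

**Lemma 6.3.** *Let $\emptyset\ne T\subsetneq T'\subseteq[v]$. Put $U=T'\setminus T$, $u=|U|$ and $N=\binom{|T'|}2-\binom{|T|}2$. Let $E$ be an event determined by $z_{T'}$. Suppose that, on $E$, all labels of $U$ lie in a set of at most $v$ labels determined by $z_T$. Then*

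$$\mathbb E\big[\Pr(E\mid Y_{T'})^2\mid Y_T\big]\le(2v^3\theta/K)^u\,e^{\lambda N}.$$

*Proof.* By Jensen's inequality, it suffices to prove the bound after also revealing $z_T$. Call the $N$ pairs in $T'$ that meet $U$ *new*. Given $z_T$, the labels $z_U$ and the new observations are independent of $Y_T$.

Let $\pi_\zeta$ be the posterior probability that $z_U=\zeta$, given $z_T$ and the new observations. Let $\mathbb E_\zeta$ denote expectation given $z_T$ and $z_U=\zeta$. Then $\mathbb E[\pi_\zeta^2\mid z_T]=K^{-u}\mathbb E_\zeta\pi_\zeta$.

At most $v^u$ assignments $\zeta$ belong to $E$. By Cauchy–Schwarz, the quantity to be bounded is at most $v^{2u}K^{-u}\max_\zeta\mathbb E_\zeta\pi_\zeta$. It remains to prove

$$\mathbb E_\zeta\pi_\zeta\le(2v\theta)^ue^{\lambda N}.\tag{7}$$

Let $\mathcal M$ be the set of new pairs whose labels agree under $(z_T,\zeta)$. Form the graph of pairs $e\in\mathcal M$ with $Y_e\in H$, and contract $T$ to one vertex. Suppose $k$ components do not contain that vertex. Each of these components has a single label. Let $F\subseteq\mathcal M$ consist of the pairs joining different components. No observation on $F$ lies in $H$.

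Give those $k$ components distinct labels unused by $(z_T,\zeta)$. There are at least $(K-2v)^k\ge(K/2)^k$ ways to do this. Each resulting assignment $\zeta'$ changes exactly the pairs in $F$ from "same" to "different", and changes no other pair. Thus $\pi_\zeta=\pi_{\zeta'}\prod_{e\in F}L(Y_e)$. The probabilities $\pi_{\zeta'}$ sum to at most 1, so

$$\pi_\zeta\le\min\Big\{1,\ (2/K)^k\prod_{e\in F}L(Y_e)\Big\}\le(2/K)^{\gamma k}\prod_{e\in F}L(Y_e)^\gamma .$$

Now sum over the possible spanning forests of the contracted graph. A forest determines $k$ and $F$. Its $u-k$ edges have observations in $H$, while the disjoint set $F$ has observations outside $H$. Under $\mathbb E_\zeta$, all these observations are independent with law $\mu_1$. The forest therefore contributes at most

$$\mu_1(H)^{u-k}(2/K)^{\gamma k}e^{\lambda|F|}\le(2\theta)^ue^{\lambda N}.$$

There are at most $v^u$ forests. Indeed, after rooting the trees, with $T$ as a root, each item of $U$ chooses another item as its parent or has no parent. This proves (7). ∎

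### 6.4. Completing the proofs

*Proof of Theorem 4.2.* Let $\varphi_t$ collect the terms of (6) with $|T_l|=t+2$. Each such term depends only on $Y_{T_l}$, so $\varphi_t$ has order at most $t+2$.

Lemma 6.3 applies to each factor $a_{T_{i-1},T_i}$. It also applies to $b_{T_1}$ with $T=\{1\}$, because on $\{x=1\}$ the padded label set is determined by $z_1$. Conditioning successively from the last factor to the first gives

$$\mathbb E\big[(b_{T_1}a_{T_1,T_2}\cdots a_{T_{l-1},T_l})^2\big]\le(2v^3\theta/K)^{t+1}e^{\lambda\binom{t+2}2}.$$

A chain is specified by its $t$ items other than 1 and 2, together with the step at which each enters. There are at most $v^{2t}$ chains. Since $\binom{t+2}2\le(t+1)v/2$, the triangle inequality gives

$$\|\varphi_t\|\le(\Theta/K)^{(t+1)/2}.$$

By Lemma 6.1 and $\mathbb Ex^2=1/K$,

$$\mathrm{Corr}_v\le\sqrt\Theta\sum_{t\ge0}(n\Theta/K)^{t/2}\le2\sqrt\Theta.\qquad∎$$

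*Proof of Theorem 4.1(b).* Take $H=\{L>n^{1-\alpha}\}$, $\lambda=\Lambda$ and $\theta=e^\Lambda n^{-\alpha}$. By (1), $\mu_1(H)\le\theta$ and $\mathbb E_1[L^\gamma;H^c]\le e^\lambda$. Also $K^{-\gamma}\le n^{-\alpha}\le\theta$. For the stated range of $v$,

$$\Theta\le2v^7n^{-\alpha}e^{\Lambda v}\le2n^{-\alpha+17\varepsilon/20}.$$

Hence $n\Theta/K\le2n^{-3\varepsilon/20}\le1/4$ for large $n$. Theorem 4.2 gives $\mathrm{Corr}_v^2\le4\Theta\le n^{-(\alpha-\varepsilon)}$. ∎

## 7. Conclusion

For clusters of size about $n^\alpha$ below $\sqrt n$, the ratio $\log n/\Lambda_\alpha$ controls both the running-time exponent of our algorithm and the order up to which low-order estimators provably fail. Thus the benefit of repeating a query is measured by how much it raises the Rényi divergence of order $1/(1-\alpha)$. Depending on the crowd, repetition can remove the hidden clique barrier, lower it, or leave it in place.

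Three questions remain open here: whether the lower bound follows from a standard hardness conjecture for all algorithms, what happens inside the $n^{\pm\varepsilon}$ window, and whether the same running time is achievable with unknown laws and a near-optimal number of queries.

## References

Alon, N., Krivelevich, M., and Sudakov, B. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

Bhaskara, A., Charikar, M., Chlamtac, E., Feige, U., and Vijayaraghavan, A. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *STOC*, 2010.

Brennan, M., Bresler, G., and Huleihel, W. Universality of computational lower bounds for submatrix detection. In *COLT*, 2019.

Buhai, R.-D., Hsieh, J.-T., Jain, A., and Kothari, P. K. The quasi-polynomial low-degree conjecture is false. In *FOCS*, 2025.

Carpentier, A., Giraud, C., and Verzelen, N. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv preprint, 2025a.

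Carpentier, A., Giraud, C., and Verzelen, N. Phase transition for stochastic block model with more than $\sqrt n$ communities (II). arXiv preprint, 2025b.

Chen, Y., Vinayak, R. K., and Hassibi, B. Crowdsourced clustering via active querying: Practical algorithm with theoretical guarantees. In *AI & HCI Workshop at ICML*, 2023.

Chin, B., Mossel, E., Sohn, Y., and Wein, A. S. Stochastic block models with many communities and the Kesten–Stigum bound. In *COLT*, 2025.

Dhawan, A., Mao, C., and Wein, A. S. Detection of dense subhypergraphs by low-degree polynomials. *Random Structures & Algorithms*, 2025.

Hajek, B., Wu, Y., and Xu, J. Information limits for recovering a hidden community. *IEEE Transactions on Information Theory*, 2017.

Huleihel, W., Mazumdar, A., and Pal, S. Random subgraph detection using queries. arXiv:2110.00744, 2021.

Janson, S., Łuczak, T., and Ruciński, A. *Random Graphs*. Wiley, 2000.

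Kunisky, D. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv preprint, 2024.

Mardia, J., Verchand, K. A., and Wein, A. S. Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451, 2024.

Schramm, T. and Wein, A. S. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.
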